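# How Much Memory Does a Lipschitz Transition Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many episodes and how many bits are needed to learn a transition model of a Lipschitz MDP that supports planning for a reward announced afterwards. Let $d$ be the dimension of the state-action space and $d_S$ that of the state space. For a fixed horizon, and up to logarithmic factors, the minimax planning error with $K$ episodes and $M$ bits of memory is
$$\max\Big\{K^{-\frac1{d+2}},\;M^{-\frac1d},\;\big(K^2M^{d_S}\big)^{-\frac1{dd_S+2d+2d_S}}\Big\}.$$
In particular, a model of accuracy $\epsilon$ fits in $\tilde O(\epsilon^{-d})$ bits, the size of a single $Q$-function. Learning a model that small takes $\epsilon^{-\max(2,d_S)}$ samples per $\epsilon$-ball. For $d_S>2$ this is exactly the splitting threshold of the AdaMB algorithm. The small model cannot itself be an MDP: a summary that decodes to an accurate Markov kernel needs $\tilde\Theta(\epsilon^{-d-2d_S/(d_S+2)})$ bits.

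## 1 Introduction

A reinforcement learning (RL) agent can keep two kinds of record of its environment. A *model-free* agent keeps a $Q$-function, which serves one reward. A *model-based* agent keeps an estimate of the transition kernel, which can be reused when the reward changes. The second record is expected to be much larger, and "model-free" is even defined as using less space than a model [10].

The AdaMB algorithm of Sinclair, Wang, Jain, Banerjee and Yu [1] makes this cost explicit in continuous spaces. In their partition of the state-action space, a ball of diameter $\epsilon$ holds a histogram of next states at resolution $\epsilon$ and is split after about $\epsilon^{-\gamma}$ visits. The model therefore has $\epsilon^{-(d+d_S)}$ entries, where a $Q$-function has $\epsilon^{-d}$. The histograms must converge in Wasserstein distance, so the splitting exponent is $\gamma=d_S$ when $d_S>2$, compared with $\gamma=2$ for $Q$-learning.

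For a single reward, $Q$-learning avoids both costs. We ask what they are worth when the model is meant to be reused.

> *What must a ball remember about where it leads, if the reward is announced only later, and how does this depend on the splitting exponent $\gamma$?*

We show that $\gamma$ sets an exchange rate between samples and bits. Write $\bar d=\max(2,d_S)$. For $2\le\gamma\le\bar d$, a ball that receives $\epsilon^{-\gamma}$ samples needs about $\epsilon^{-(2-2\gamma/\bar d)}$ bits, and that many suffice.

| Method | Episodes | Bits | Serves |
|---|---|---|---|
| Adaptive Q-Learning [3] | $\epsilon^{-(d+2)}$ | $\epsilon^{-d}$ | the training reward |
| AdaMB [1, 2] | $\epsilon^{-(d+\bar d)}$ | $\epsilon^{-(d+d_S)}$ | the training reward |
| UCBZero [7] on an $\epsilon$-net | $\epsilon^{-(d+2)}$ | $\epsilon^{-(d+2)}$ | a later reward |
| **AdaSketch**, $\gamma=2$ | $\epsilon^{-(d+2)}$ | $\epsilon^{-(d+2-4/\bar d)}$ | a later reward |
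| **AdaSketch**, $\gamma=\bar d$ | $\epsilon^{-(d+\bar d)}$ | $\epsilon^{-d}$ | a later reward |
| **Lower bound** | given $\epsilon^{-(d+\gamma)}$ | $\epsilon^{-(d+2-2\gamma/\bar d)}$ | a later reward |

*Table 1: Worst-case cost of an $\epsilon$-optimal policy, omitting logarithms, the horizon and Lipschitz constants. The UCBZero row is informal: it substitutes the size of the net into the tabular bound and counts the stored transitions.*

### 1.1 Our Contributions

We give a one-pass algorithm, AdaSketch, that attains every point of this trade-off. In every dimension and for every $\gamma$, its memory is polynomially smaller than both AdaMB's histograms and a buffer of transitions. When $d_S\le2$, it learns a reusable model with the exponents that $Q$-learning needs for one reward.

We prove a matching lower bound for all learners, even those that store everything while exploring and compress only at the end. Thus, for reusable models, the Wasserstein rate $n^{-1/d_S}$ is more than an artifact of uniform convergence: any learner confined to the memory of a $Q$-table must pay it.

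We also identify what makes conventional models large. For a known kernel, a summary needs about $\epsilon^{-d}$ bits if it may be an arbitrary operator, $\epsilon^{-d-2d_S/(d_S+2)}$ bits if it must be a Markov kernel, and $\epsilon^{-d-d_S}$ bits if it must be accurate for all Lipschitz functions at once.

### 1.2 Related Work

**Nonparametric Algorithms:** Regret bounds in metric spaces are known for adaptive partitions [1, 2, 3] and kernel smoothing [4, 5]. The model-based methods among these keep histograms or all past transitions, and [1] remarks that storage lower bounds are lacking. Memory limits in Lipschitz bandits are studied in [6]. These works concern a single reward.

**Exploration Without Rewards:** In tabular MDPs, serving one later reward [7, 9] takes fewer samples than serving all rewards at once [8]. We use the first guarantee and add a memory budget. We know of no earlier sample–memory trade-off for it in Lipschitz MDPs. Our exploration routine is the optimistic $Q$-learning of [10] with an intrinsic reward, in the spirit of [7]. The dyadic tree and the Lipschitz envelope in our planner come from [1].

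**Sketching and Integration:** Estimating differences between nearby parameters, with less effort at finer scales, is the multilevel method of Heinrich and Sindambiwe [11]. We have no coupled samples from which to form such differences, so we subtract linear sketches instead. Our features are a continuous version of the embedding of transport distance in $\ell_1$ [12, 13]. Lemma 3.2 combines count-median sketches [14] with recursive subsampling [15, 16]. Perfect $\ell_1$ sampling [17] gives a similar guarantee, and we claim no novelty for that lemma. The exponent $2d_S/(d_S+2)$ is Bakhvalov's for randomized integration [18].

**Memorization:** The closest work to our lower bound is by Feldman, Kornowski and Lyu [19], building on [20, 21]. They use strong data processing to show that a classifier given more samples can memorize less. We borrow that mechanism and their device of replacing a data set by one dominating variable. We add a direct sum over adaptively sampled regions and a Lipschitz construction that makes the bound tight for MDPs.

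### 1.3 Outline of Paper

Sections 2 and 3 give the setting and the algorithm. Section 4 states the results, and Section 5 outlines the argument. Sections 6 and 7 prove the upper bound, and Section 8 proves the lower bound. The remaining proofs are in Appendix A.

## 2 Preliminaries

### 2.1 MDP, Tasks and Policies

Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$, with $d_S,d_A\ge1$. Put $\mathcal Z=\mathcal S\times\mathcal A$ and $d=d_S+d_A\ge2$. Distances are in the sup norm $\|\cdot\|$.

An episode starts from an independent draw $X_1\sim\nu$. At step $h\in[H]$ the agent picks an action $A_h$, and we write $Z_h=(X_h,A_h)$. For $h<H$ the next state is $X_{h+1}\sim T_h(\cdot\mid Z_h)$. Both $\nu$ and the kernels are unknown. We write $T_hf(z)=\int f(x)\,T_h(dx\mid z)$.

A *task* is a sequence $r=(r_h)_{h\in[H]}$ of 1-Lipschitz rewards $r_h:\mathcal Z\to[0,1]$. Its optimal values satisfy
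$$Q^\star_H=r_H,\qquad Q_h^\star=r_h+T_hV^\star_{h+1},\qquad V^\star_h(x)=\max_aQ^\star_h(x,a).$$
The *error* of a policy $\pi$ with value function $V^\pi$ is $\int(V_1^\star-V_1^\pi)\,d\nu$.

### 2.2 Lipschitz Assumptions

We impose the assumption of [1] for every task. Here $d_W$ is the 1-Wasserstein distance.

**Assumption 1.** *For a known $L\ge1$, we have $d_W(T_h(\cdot\mid z),T_h(\cdot\mid z'))\le L\|z-z'\|$ for all $h,z,z'$. For every task, each $Q_h^\star$ is $L$-Lipschitz.*

For example, 1-Lipschitz kernels satisfy it with $L=H$.

### 2.3 Learners with Bounded Memory

A *$(K,M)$-learner* plays at most $K$ episodes without rewards. It carries at most $M$ bits out of each episode, including any random seeds. It is then shown a task and computes a policy from the task and its memory.

Let $\mathrm{Err}(K,M)$ be the infimum over such learners of the worst-case expected error, over MDPs satisfying Assumption 1 and over tasks. The task may depend on the MDP, but not on the learner's data or coins.

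Constants $C,c$ depend only on $d$. The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ also hide powers of logarithms of $H$, $L$, $1/\delta$ and the inverse accuracy.

## 3 Algorithm

AdaSketch takes a resolution $\epsilon=2^{-J}$ with $J\ge1$, an exponent $\gamma\in[2,\bar d]$ and a failure probability $\delta$. For a sufficiently large $C$, set
$$n=\lceil\epsilon^{-\gamma}\rceil,\quad K_0=n\epsilon^{-d},\quad\omega=n^{-1/\bar d},\quad\iota=C\log(HK_0/\delta),\quad\beta=L^2\iota^4.$$
The algorithm runs $H-1$ independent phases of $K_0$ episodes each. Phase $h$ learns $T_h$.

**Features:** Let $\Gamma_i=(2^{-i}\mathbb Z)^{d_S}\cap\mathcal S$. For $c\in\Gamma_i$, let $\Lambda_{i,c}(x)=\prod_j(1-2^i|x_j-c_j|)_+$. For each $i$, these hat functions are nonnegative and sum to one. With $[x]$ a nearest point of $\Gamma_J$, define
$$\phi(x)=\big(2^{-i}\Lambda_{i,c}([x])\big)_{0\le i\le J,\;c\in\Gamma_i}\in\mathbb R^N,\qquad N\le C\epsilon^{-d_S}.$$

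**Lemma 3.1.** *We have $\|\phi(x)\|_1\le2$ and $\|\phi(x)-\phi(x')\|_1\le2d_S(J+1)(\|x-x'\|+\epsilon)$. Every $L$-Lipschitz $f$ has a coefficient vector $w_f$ with $\|w_f\|_\infty\le2L$ and $f([x])=f(0)+\langle w_f,\phi(x)\rangle$ for all $x$.*

**Sketches:** Feature averages are stored only through the following linear map.

**Lemma 3.2.** *For $t\in\mathbb N$ and $p\in(0,1/2)$, there are a random 0–1 matrix $\Phi$ with $O(t\log^2(2N)\log(1/p))$ rows and a decoder $\mathrm{Est}$ such that, for all fixed $y,w\in\mathbb R^N$, with probability at least $1-p$,*
$$|\mathrm{Est}(\Phi y,w)-\langle w,y\rangle|\le C\log(2N)\,\|w\|_\infty\|y\|_1/\sqrt t.$$
*The matrix and the decoder are determined by a seed of $\mathrm{polylog}(Nt/p)$ bits.*

Each phase draws fresh matrices $\Phi_0,\dots,\Phi_J$, where $\Phi_\ell$ has parameters $p=e^{-\iota}$ and
$$t_\ell=\big\lceil(2^{-\ell}+\omega)^2/\epsilon^2\big\rceil.$$

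**Refine Partition:** A *ball* $B$ of level $\ell(B)$ is a dyadic subcube of $\mathcal Z$ with side $2^{-\ell(B)}$. Its parent is $B^-$. Phase $h$ maintains a partition of $\mathcal Z$ into active balls, starting from the root $\mathcal Z$.

In each episode, the transition $(Z_h,X_{h+1})$ is credited to the active ball containing $Z_h$. A ball with $n$ samples is *full* and accepts no more. A full ball of level less than $J$ is replaced in the partition by its $2^d$ children, and it remains in the tree. We measure progress by
$$\psi(z)=\min_{B\text{ full}}\big(2^{-\ell(B)}+\mathrm{dist}(z,B)\big),$$
with $\psi\equiv1$ until the root is full. This function is 1-Lipschitz, takes values in $[\epsilon,1]$, and never increases over time. Write $\psi^k$ for it at the start of episode $k$ and $\psi_h$ for it at the end of phase $h$. Let $B_h(z)$ be a ball attaining the minimum in $\psi_h(z)$.

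**Update Sketches:** Let $y(B)$ be the mean of $\phi(X_{h+1})$ over the samples of a full ball $B$. For the root, put $y(B^-)=0$. While a ball of level $\ell$ fills, it keeps running sums of $\Phi_\ell\phi(X_{h+1})$ and, if $\ell<J$, of $\Phi_{\ell+1}\phi(X_{h+1})$. By linearity, these sums determine $\Phi_{\ell(B)}(y(B)-y(B^-))$ for every full ball. The learned model is the operator
$$\hat T_hf(z)=f(0)+\sum_{B\supseteq B_h(z)}\mathrm{Est}\Big(\Phi_{\ell(B)}\big(y(B)-y(B^-)\big),\,w_f\Big).\tag{1}$$

**Explore:** Phase $h$ tries to maximize $\psi^k(Z_h)$. At step $h$ it plays an action attaining $U_h^k(X_h)=\max_a\psi^k(X_h,a)$.

For each step $j<h$ it keeps a table $W_j$ on the balls of level $J$, initialized to 1. At state $x$ it selects, among balls whose state projection contains $x$, the ball $E$ with the largest entry, and it plays the central action of $E$. Put $U_j^k(x)=\min\{1,W_j^k(E)\}$, where the superscript refers to the start of episode $k$. After the episode containing the $t$-th selection of $E$, it updates
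$$W_j(E)\leftarrow(1-\alpha_t)W_j(E)+\alpha_t\big(U_{j+1}^k(X^k_{j+1})+b_t\big),$$
where $\alpha_t=\frac{H+1}{H+t}$ and $b_t=\sqrt{H\iota/t}+L\epsilon$. The result is rounded up to a multiple of $\epsilon/K_0$. Exploration never reads the sketches.

**Plan:** Given a task, let $\bar Q_H=r_H$ and $\bar V_h(x)=\max_a\bar Q_h(x,a)$. With $\mathcal G$ the set of centers of the level-$J$ balls, compute for $h=H-1,\dots,1$
$$\bar Q_h(z)=\min_{z'\in\mathcal G}\Big(r_h(z')+\hat T_h\bar V_{h+1}(z')+\beta\psi_h(z')+L\|z-z'\|\Big).\tag{2}$$
Output the policy that is greedy for $\bar Q$.

## 4 Main Results

### 4.1 The Sample–Memory Trade-off

Define
$$\epsilon^\star=\max\Big\{K^{-\frac1{d+2}},\;M^{-\frac1d},\;\big(K^2M^{d_S}\big)^{-\frac1{dd_S+2d+2d_S}}\Big\}.$$

**Theorem 4.1.** *For all $K,M\ge1$, we have $\mathrm{Err}(K,M)\lesssim H^3L^3\epsilon^\star$. If $H,L\ge\lceil d_S/d_A\rceil+2$, then also*
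$$\mathrm{Err}(K,M)\ge c\,\epsilon^\star/\log^2(e/\epsilon^\star).$$

The upper bound follows from a high-probability guarantee.

**Theorem 4.2.** *AdaSketch plays at most $2H\epsilon^{-(d+\gamma)}$ episodes and keeps $\tilde O(H\epsilon^{-(d+2-2\gamma/\bar d)})$ bits. For every task, with probability at least $1-\delta$, its policy has error $\tilde O(H^{5/2}L^3\epsilon)$.*

The dependence on $1/\delta$ is polylogarithmic, so one run serves any fixed list of polynomially many tasks.

**Comparison to Model-Free Methods:** The first two terms of $\epsilon^\star$ match the samples and space used by $Q$-learning. When $d_S\le2$, the third term never exceeds their maximum. When $d_S>2$, a reusable model can match either resource of $Q$-learning, but not both.

**Comparison to Model-Based Methods:** At AdaMB's sample size, AdaSketch saves a factor $\epsilon^{-d_S}$ in memory, up to logarithms. Conversely, error $\epsilon$ with $M=\tilde O(\epsilon^{-d})$ forces $K\gtrsim\epsilon^{-(d+\bar d)}$. For $d_S>2$, this is the exponent in the policy-identification guarantee of [1].

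### 4.2 Storage Guarantees for a Known Kernel

Now let an encoder know a 1-Lipschitz kernel $T$ from $\mathcal Z$ to $\mathcal S$. It outputs a random string of $M$ bits, which determines an operator $\hat T$. Call the scheme *$\epsilon$-accurate* if, for every such $T$ and every 1-Lipschitz $f$, with probability at least $0.95$,
$$\sup_z|\hat Tf(z)-Tf(z)|\le\epsilon.\tag{3}$$

**Theorem 4.3.** *As $\epsilon\to0$, the least size of an $\epsilon$-accurate scheme is*

1. *$\tilde\Theta(\epsilon^{-d})$ with no further restriction;*
2. *$\tilde\Theta(\epsilon^{-d-2d_S/(d_S+2)})$ if $\hat T$ must be a Markov kernel;*
3. *$\tilde\Theta(\epsilon^{-d-d_S})$ if, with probability at least $0.95$, (3) must hold for all 1-Lipschitz $f$ simultaneously.*

Part 3 is a standard metric entropy calculation. It shows that AdaMB's histograms have the right size for the uniform guarantee used in [1]. Part 2 shows that no encoding of a surrogate MDP with accurate backups is as small as the operator (1).

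## 5 Proof Sketch

**Compression (Section 6):** Lemma 3.2 charges for the squared $\ell_1$ norm of the sketched vector. The vector $y(B)$ has norm about 1, so sketching it to accuracy $\epsilon$ would cost $\epsilon^{-2}$. The increment $y(B)-y(B^-)$ has norm about $2^{-\ell}+\omega$. The first term is the true change in the kernel, and it costs $\sum_\ell2^{d\ell}4^{-\ell}\epsilon^{-2}=\tilde O(\epsilon^{-d})$ over the whole tree. The second term is Wasserstein sampling noise. It barely affects a fixed backup, but the sketch must carry it, at a cost of $(\omega/\epsilon)^2$ per ball.

**Coverage (Section 7):** Coarse balls absorb few samples before splitting, so the explorer collects little of its reward $\psi^k$. It is nearly optimal for that reward, so $\psi_h$ is small on average under every policy.

**Lower bound (Section 8):** Each ball hides a sign pattern at scale $\omega$, where it receives about one sample per sign. The task shows one pattern and asks which ball it came from. Each sample is only weakly correlated with its sign, so a stored bit carries about $(\epsilon/\omega)^2$ bits of information about the pattern.

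## 6 Concentration of Sketched Backups

**Lemma 6.1.** *Let $f$ be $L$-Lipschitz and independent of phase $h$. With probability at least $1-\delta/(2H)$, we have $|\hat T_hf(z)-T_hf(z)|\le\beta\psi_h(z)$ for all $z$.*

*Proof.* Condition on $f$. Let $(Z_{(q)},X_{(q)})_{q\le n}$ be the samples of a ball $B$. Whether a transition is credited to $B$ is decided before its next state is drawn. So for fixed $B$ and $g:\mathcal S\to[-1,1]$, the Azuma–Hoeffding inequality gives
$$\Pr\Big(B\text{ is full and }\tfrac1n\textstyle\sum_q\big(g(X_{(q)})-T_hg(Z_{(q)})\big)>x\Big)\le e^{-nx^2/2}.\tag{4}$$

**Step One: noise.** Let $\bar y(B)=\frac1n\sum_qT_h\phi(Z_{(q)})$. Apply (4) to the $2^{|\Gamma_i|}$ functions $g=\sum_c\pm\Lambda_{i,c}([\cdot])$. Except with probability $e^{-\iota}$, the level-$i$ block of $y(B)-\bar y(B)$ has $\ell_1$ norm at most
$$2^{-i}\min\Big\{2,\sqrt{2(|\Gamma_i|+\iota)/n}\Big\}.$$
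If $2^{-i}\le\omega$, this is at most $2\omega$. Otherwise we use $|\Gamma_i|\le C2^{i\bar d}$, $\;2^{i(\bar d/2-1)}n^{-1/2}\le\omega$ and $n^{-1/2}\le\omega$ to bound it by $C\sqrt\iota\,\omega$. There are $J+1\le\iota$ blocks, so $\|y(B)-\bar y(B)\|_1\le C\iota^{3/2}\omega$.

**Step Two: increments.** Let $B$ be a full ball of level $\ell\ge1$. For $z,z'\in B^-$, an optimal coupling and Lemma 3.1 give
$$\|T_h\phi(z)-T_h\phi(z')\|_1\le2d_S(J+1)(L2^{1-\ell}+\epsilon).$$
By averaging, the same bound holds for $\|\bar y(B)-\bar y(B^-)\|_1$. With Step One,
$$\|y(B)-y(B^-)\|_1\le C\iota^{3/2}L(2^{-\ell}+\omega)\le C\iota^{3/2}L\epsilon\sqrt{t_\ell}.$$
This also holds at the root, where the left side is at most 2.

**Step Three: sketching.** The data of the phase are independent of its matrices, so Lemma 3.2 applies conditionally on the data. Except with probability $e^{-\iota}$ per ball, each term of (1) is within $C\iota^{5/2}L^2\epsilon$ of $\langle w_f,y(B)-y(B^-)\rangle$. These inner products telescope. Hence $\hat T_hf(z)$ is within $C\iota^{7/2}L^2\epsilon$ of
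$$f(0)+\langle w_f,y(B_h(z))\rangle=\tfrac1n\textstyle\sum_qf([X_{(q)}]),$$
where the samples are those of $B_h(z)$.

**Step Four: bias.** Removing the rounding changes this average by at most $L\epsilon$. By (4) with $g=\pm(f-f(0))/L$, the result is within $L\sqrt{2\iota/n}\le L\epsilon\sqrt{2\iota}$ of $\frac1n\sum_qT_hf(Z_{(q)})$, except with probability $2e^{-\iota}$ per ball. Every $Z_{(q)}$ is within $\psi_h(z)$ of $z$, and $T_hf$ is $L^2$-Lipschitz.

The total error is at most $C\iota^{7/2}L^2\epsilon+L^2\psi_h(z)\le\beta\psi_h(z)$. There are at most $2\epsilon^{-d}$ balls, so the total failure probability is at most $2\epsilon^{-d}(J+4)e^{-\iota}\le\delta/(2H)$. ∎

## 7 Coverage and Planning Error

### 7.1 Coverage of the Partition

**Lemma 7.1.** *With probability at least $1-\delta/(2H)$, we have $\sup_\pi\mathbb E_\pi[\psi_h(Z_h)]\le CH(L+\sqrt{H\iota})\epsilon$. The expectation is over a fresh episode.*

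*Proof.* Let $\alpha_t^i=\alpha_i\prod_{q=i+1}^t(1-\alpha_q)$. These weights satisfy $\sum_{i=1}^t\alpha_t^i=1$. By [10, Lemma 4.1],
$$\textstyle\sum_{i=1}^t(\alpha_t^i)^2\le2H/t,\qquad\sum_{t\ge i}\alpha_t^i=1+1/H.\tag{5}$$
If $E$ was selected at step $j$ in episodes $k_1<\dots<k_t$ before episode $k$, with $t\ge1$, then
$$W_j^k(E)=\sum_{i=1}^t\alpha_t^i\big(U_{j+1}^{k_i}(X_{j+1}^{k_i})+b_i\big)+(\text{a rounding error in }[0,\epsilon]).\tag{6}$$

**Optimism.** Let $Q^{\star,k}$ and $V^{\star,k}$ be the optimal values of the task that pays $\psi^k$ at step $h$ and nothing else. They are $L$-Lipschitz, lie in $[0,1]$, are nonincreasing in $k$, and are determined before episode $k$. By Azuma–Hoeffding and (5), except with probability $e^{-\iota}$ for each triple $(j,E,t)$,
$$\sum_i\alpha_t^iV_{j+1}^{\star,k_i}(X_{j+1}^{k_i})\ge\sum_i\alpha_t^iQ_j^{\star,k_i}(Z_j^{k_i})-\sqrt{H\iota/t}.$$

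We claim that $U_j^k\ge V_j^{\star,k}$ for all $k$ and all $j\le h$. Equality holds for $j=h$. If the claim holds at $j+1$, then (6) and $b_i\ge b_t$ give
$$W_j^k(E)\ge\sum_i\alpha_t^iQ_j^{\star,k_i}(Z_j^{k_i})+L\epsilon\ge Q_j^{\star,k}(z)\quad\text{for all }z\in E.$$
Balls never selected have entry 1, so the claim holds at $j$.

**Summation.** Put $\Sigma_j=\sum_kU_j^k(X_j^k)$. First selections contribute at most $\epsilon^{-d}\le K_0\epsilon$ to $\Sigma_j$. For the other selections we use (6). By (5), each observation receives total weight at most $1+1/H$. By Cauchy–Schwarz, the bonuses of all observations sum to at most
$$K_0L\epsilon+2\sqrt{H\iota\epsilon^{-d}K_0}\le K_0(L+2\sqrt{H\iota})\epsilon.$$
Therefore, for $j<h$,
$$\Sigma_j\le(1+1/H)\Sigma_{j+1}+CK_0(L+\sqrt{H\iota})\epsilon.$$

If $Z_h^k$ lies in an active ball of level $\ell$, then $\psi^k(Z_h^k)\le2^{1-\ell}$. A ball of level $\ell<J$ is hit at most $n$ times while active. Since $d\ge2$,
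$$\Sigma_h=\sum_k\psi^k(Z_h^k)\le\sum_{\ell<J}n2^{d\ell}2^{1-\ell}+2\epsilon K_0\le4\epsilon K_0.$$
Thus $\Sigma_1\le CHK_0(L+\sqrt{H\iota})\epsilon$. A last use of Azuma–Hoeffding gives, except with probability $e^{-\iota}$,
$$K_0\sup_\pi\mathbb E_\pi[\psi_h(Z_h)]\le\sum_k\int V_1^{\star,k}\,d\nu\le\Sigma_1+\sqrt{K_0\iota}.$$
Divide by $K_0\ge\epsilon^{-2}$ and take a union bound over the exceptional events. ∎

### 7.2 Proof of Theorem 4.2

**Resources.** The number of episodes is $(H-1)K_0$. The coordinates of $\phi$ are multiples of $2^{-J(d_S+1)}$, so every sketch entry, counter and table entry takes $\tilde O(1)$ bits. The exploration tables have at most $H\epsilon^{-d}$ entries and are reset between phases. Up to logarithms, the sketches of one phase have size
$$\sum_{\ell\le J}2^{d\ell}t_\ell\le\sum_{\ell\le J}2^{d\ell}\Big(1+2\cdot4^{J-\ell}+\frac{2\omega^2}{\epsilon^2}\Big)\le C\epsilon^{-d}\Big(J+\frac{\omega^2}{\epsilon^2}\Big),$$
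again because $d\ge2$. Finally, $\omega\le\epsilon^{\gamma/\bar d}$.

**Error.** The function $\bar V_{h+1}$ is $L$-Lipschitz and depends only on the task and on phases $h+1,\dots,H-1$. So Lemma 6.1 applies to it. With probability at least $1-\delta$, the conclusions of Lemmas 6.1 and 7.1 hold for all $h<H$.

Suppose $\bar V_{h+1}\ge V^\star_{h+1}$. Then every term in the minimum (2) is at least $Q_h^\star(z')+L\|z-z'\|\ge Q_h^\star(z)$. By induction, $\bar V_1\ge V_1^\star$.

Taking $z'$ nearest to $z$ in (2) gives
$$\bar Q_h(z)-r_h(z)-T_h\bar V_{h+1}(z)\le2\beta\psi_h(z)+(1+L^2+2\beta+L)\epsilon\le7\beta\psi_h(z).$$
Summing along a trajectory of the greedy policy $\pi$,
$$\int(V_1^\star-V_1^\pi)\,d\nu\le\int(\bar V_1-V_1^\pi)\,d\nu\le7\beta\sum_{h<H}\mathbb E_\pi[\psi_h(Z_h)]\lesssim H^{5/2}L^3\epsilon.\qquad∎$$

### 7.3 The Upper Bound in Theorem 4.1

Let $\gamma\le\bar d$ be the largest exponent with $K\ge(\epsilon^\star)^{-(d+\gamma)}$. The first term of $\epsilon^\star$ ensures $\gamma\ge2$. We also have $M\ge(\epsilon^\star)^{-(d+2-2\gamma/\bar d)}$. If $\gamma=\bar d$, this follows from the second term. Otherwise $\bar d=d_S$ and $K=(\epsilon^\star)^{-(d+\gamma)}$, and it follows from the third term.

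Run AdaSketch with $\delta=\epsilon$, where $\epsilon$ is a power of two exceeding $\sqrt H\epsilon^\star$ by a large enough polylogarithmic factor. (If this makes $\epsilon>1/2$, the bound is trivial.) Both resource exponents are at least 2, so both budgets are met. The expected error is $\tilde O(H^3L^3\epsilon^\star)$. ∎

## 8 Lower Bound

### 8.1 Hard Instances

Let $1/\rho$ and $1/s$ be integers with $\rho\le2s$. Divide $\mathcal Z$ into $G=\rho^{-d}$ cubes $B$ of side $\rho$, with centers $z_B$. Divide $\mathcal S$ into $m=s^{-d_S}$ cells of side $s$. In cell $c$, let $x_c^\pm$ be the center shifted by $\pm s/4$ in the first coordinate.

Given sign vectors $u_B\in\{\pm1\}^m$, define a kernel $T^u$ as follows. From $z\in B$, pick a uniform cell $c$, pick a sign $\sigma$ with mean $u_{B,c}\,\mathrm{dist}(z,\partial B)/s$, and move to $x_c^\sigma$. This mean is $(1/s)$-Lipschitz on all of $\mathcal Z$, and $\|x_c^+-x_c^-\|=s/2$. So $T^u$ is 1-Lipschitz.

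For $v\in\{\pm1\}^m$, let
$$f_v(x)=\tfrac12+\sum_c\sum_{\sigma=\pm1}\sigma v_c\big(s/4-\|x-x_c^\sigma\|\big)_+.$$
The summands are nonzero on disjoint sets, so $f_v$ is 1-Lipschitz with values in $[0,1]$. For $z\in B$,
$$T^uf_v(z)=\frac12+\frac{\mathrm{dist}(z,\partial B)}4\cdot\frac{\langle u_B,v\rangle}m.\tag{7}$$

The MDP starts at $0$. During the first $h_0=\lceil d_S/d_A\rceil$ steps, the next state is the first $d_S$ coordinates of $(a,x)$. The agent can therefore choose $Z_{h_0+1}$ freely. Step $h_0+1$ uses $T^u$, and all later transitions go to $0$. Assumption 1 holds with $L=h_0+2$.

Draw $u$ and a cube $B^\star$ uniformly and independently. The task pays $f_v(X_{h_0+2})$ with $v=u_{B^\star}$, and nothing else. Let $\hat B$ be the cube containing $Z_{h_0+1}$ under the learner's output policy, and let $p=\Pr(\hat B=B^\star)$.

By (7), the optimal value is $1/2+\rho/8$. If $m\ge32\log G$, the sub-Gaussian maximal inequality gives
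$$\mathbb E\max_{B\ne B^\star}\langle u_B,v\rangle_+/m\le\sqrt{2\log G/m}\le1/4.$$
The expected error is then at least
$$\tfrac\rho8\big(\tfrac34-p\big).\tag{8}$$

### 8.2 Information Retained About a Ball

Information is measured in nats. We use the following strong data processing inequality [22; 23, Chapter 33].

**Fact 8.1.** *Let $\tilde u$ be uniform on $\{\pm1\}^m$. Obtain $u$ by flipping its coordinates independently with probability $(1-\eta)/2$. If $Y\to\tilde u\to u$ is a Markov chain, then $I(u;Y)\le\eta^2I(\tilde u;Y)$.*

**Lemma 8.2.** *Let $G\ge16$, $n=\lceil8K/G\rceil$, $\theta=\rho/(2s)$ and $\tau=6n/m+\log_2(16m)$. Every learner that plays at most $K$ episodes and ends with $M$ bits satisfies $p\le\frac14+\sqrt{\mathcal I/2}$, where*
$$\mathcal I=\min\big\{M/G,\;n\theta^2,\;\tau^2\theta^2(M/G+1)\big\}.$$

*Proof.* **Step One: sample stacks.** Give each cube a stack of samples $(c_{B,i},\sigma_{B,i})_{i\ge1}$, independent given $u$. The cell $c_{B,i}$ is uniform, and the sign $\sigma_{B,i}$ has mean $\theta u_{B,c_{B,i}}$. At the $i$-th visit to $B$, made at a point $z$, the environment uses cell $c_{B,i}$. It uses the sign $\sigma_{B,i}$ with probability $2\,\mathrm{dist}(z,\partial B)/\rho$, and a fair sign otherwise. This reproduces $T^u$.

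Let $\Omega$ consist of all the cells $c_{B,i}$ and all coins of the environment and the learner. It is independent of $u$. Given $\Omega$, the pairs formed by $u_B$ and its stack are independent across $B$. Also, the final memory $Y$ is a function of the stacks, and $\hat B=\hat B(Y,v)$. All informations below are conditional on $\Omega$.

**Step Two: reduction to information.** Let $Y_B$ be any variable that equals either $Y$ or a symbol $\bot$. Let $\mathcal E_B(v)$ be the event that $Y_B\ne\bot$ and $\hat B(Y_B,v)=B$. For an independent uniform $v'$, the events $\mathcal E_B(v')$ are disjoint. Pinsker's inequality gives
$$\Pr(\mathcal E_B(u_B))\le\Pr(\mathcal E_B(v'))+\sqrt{I(u_B;Y_B)/2}.$$
Averaging over $B$ and using Jensen's inequality,
$$p\le\frac1G\sum_B\Pr(Y_B=\bot)+\frac1G+\Big(\frac1{2G}\sum_BI(u_B;Y_B)\Big)^{1/2}.\tag{9}$$
With $Y_B=Y$, independence gives $\sum_BI(u_B;Y)\le M$. This proves the bound with $M/G$.

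**Step Three: truncation.** Now set $Y_B=\bot$ exactly when $B$ is visited more than $n$ times, or some cell occurs more than $\tau$ times among $c_{B,1},\dots,c_{B,n}$. The first condition holds for at most $G/8$ cubes. By the Chernoff bound, the second has probability at most $m2^{-\tau}\le1/16$. So the first two terms of (9) sum to at most $1/4$.

Let $\xi_B=(\sigma_{B,1},\dots,\sigma_{B,n})$. We can compute $Y_B$ from $\xi_B$, $\Omega$ and the other stacks, by running the learner and stopping if it makes an $(n+1)$-st visit to $B$. Hence $u_B\to\xi_B\to Y_B$ is a Markov chain given $\Omega$. A sign with mean $\pm\theta$ has divergence at most $\theta^2$ from a fair sign. So $I(u_B;Y_B)\le I(u_B;\xi_B)\le n\theta^2$, which proves the second bound.

**Step Four: contraction.** We claim that $I(u_B;Y_B)\le\tau^2\theta^2I(\xi_B;Y_B)$. We may assume $\tau\theta<1$. Fix $\Omega$ such that no cell occurs more than $\tau$ times, since otherwise $Y_B$ is constant.

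Let $k_c$ be the sum of the signs in $\xi_B$ that belong to cell $c$. Given $\xi_B$, the coordinates of $u_B$ are independent, with means
$$\eta_c=\tanh(k_c\operatorname{artanh}\theta),\qquad|\eta_c|\le|k_c|\theta\le\tau\theta.$$
Given $\xi_B$, draw independent signs $\tilde u_c$ with means $\eta_c/(\tau\theta)$. The variables $\eta_c$ are independent and symmetric, so $\tilde u$ is uniform. Flipping its coordinates with probability $(1-\tau\theta)/2$ reproduces the law of $u_B$ given $\xi_B$. We can therefore realize the chain as $Y_B\to\xi_B\to\tilde u\to u_B$, and Fact 8.1 gives the claim.

Finally, $Y_B$ is a function of $Y$ and one further bit, and the $\xi_B$ are independent. Therefore
$$\sum_BI(\xi_B;Y_B)\le\sum_B\big(I(\xi_B;Y)+1\big)\le M+G.$$
Substituting in (9) proves the third bound. ∎

### 8.3 The Lower Bound in Theorem 4.1

Write $\epsilon=\epsilon^\star$. Since $\mathrm{Err}$ is nonincreasing in $K$ and $M$, we may assume that $\epsilon$ is below a small constant. Let $\lambda=C\log(1/\epsilon)$ with $C$ large. Let $\rho$ be the largest power of two that is at most $\epsilon/\lambda^2$. Then $G\ge16$ and $32\log G\le\lambda$. We choose $s$ according to which term attains $\epsilon^\star$.

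**First term.** Take $s=1/\lceil\lambda\rceil$. Since $K=\epsilon^{-(d+2)}$, we have $n\le9\epsilon^{-2}$. Also $\theta\le\epsilon/\lambda$, so $n\theta^2\le9/\lambda^2$.

**Second term.** Take $s=\rho$. Since $M=\epsilon^{-d}$, we have $M/G\le\lambda^{-2d}$.

**Third term.** Put $n_0=K\epsilon^d$ and $M_0=M\epsilon^d$. The definition of $\epsilon^\star$ gives
$$n_0\ge\epsilon^{-2},\qquad M_0\ge1,\qquad M_0\,\epsilon^2n_0^{2/d_S}=1.$$
Take $s=1/\lceil n_0^{1/d_S}\rceil$. Then $s\ge\epsilon/2$ and $n\le9n_0\le9m$, so $\tau\le\lambda$. Also $\theta^2\le\rho^2n_0^{2/d_S}\le\lambda^{-4}/M_0$ and $M/G+1\le2M_0$. Hence $\tau^2\theta^2(M/G+1)\le2/\lambda^2$.

In each case $\rho\le2s$, $m\ge\lambda$ and $\mathcal I\le1/8$. Lemma 8.2 gives $p\le1/2$, so by (8) the expected error is at least $\rho/32$. ∎

## 9 Conclusion

A reusable model of a Lipschitz MDP can be as small as one $Q$-function. When $d_S>2$, reaching that size takes extra samples, and each splitting exponent between $2$ and $d_S$ is optimal for some memory budget.

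Our bounds match in $K$ and $M$ up to logarithms. They do not match in $H$ and $L$, and we have treated cubes rather than general metric spaces. We also leave open the corresponding regret problem with changing rewards. There the sketches would guide the actions, which breaks the independence used in Sections 6 and 7.

## A Proofs for Technical Results

### A.1 Proof of Lemma 3.1

The vector $(\Lambda_{i,c}(x))_c$ is a product of $d_S$ probability vectors, each of which is $2^{i+1}$-Lipschitz in $\ell_1$. Hence
$$\sum_c|\Lambda_{i,c}(x)-\Lambda_{i,c}(x')|\le2d_S2^i\|x-x'\|,\tag{10}$$
and the first two claims follow.

Let $\Pi_if=\sum_cf(c)\Lambda_{i,c}$ be multilinear interpolation, and let $\Pi_{-1}f=f(0)$. Then $|f-\Pi_if|\le L2^{-i}$ and $\Pi_i\Pi_{i-1}=\Pi_{i-1}$. Set $w_f(i,c)=2^i(f-\Pi_{i-1}f)(c)$, so that $\|w_f\|_\infty\le2L$. Block $i$ contributes $(\Pi_if-\Pi_{i-1}f)([x])$ to $\langle w_f,\phi(x)\rangle$. These terms sum to $f([x])-f(0)$. ∎

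### A.2 Proof of Lemma 3.2

**Step One: recovery in $\ell_2$.** Hash the coordinates pairwise independently into between $4t$ and $8t$ buckets, and store the bucket sums. Put $\Delta=\|y\|_1/t$. By Markov's inequality, the bucket of $i$ differs from $y_i$ by more than $\Delta$ with probability at most $1/4$.

Let $R=\lceil\log_2(10N)\rceil$. Medians over $O(\log2N)$ repetitions estimate all coordinates within $\Delta$, except with probability $1/(10R)$. Let $\hat y$ keep the $\min(t,N)$ estimates of largest magnitude and be zero elsewhere.

If any coordinate is discarded, then some kept coordinate has $|y_i|\le\Delta$. So every discarded coordinate has $|y_i|\le3\Delta$. Thus
$$\|y-\hat y\|_2^2\le t\Delta^2+3\Delta\|y\|_1=4\|y\|_1^2/t.\tag{11}$$

**Step Two: subsampling.** Draw independent vectors $\zeta^0,\dots,\zeta^{R-1}$, each consisting of $N$ pairwise independent fair signs. Set $F_0=[N]$ and $F_{j+1}=\{i\in F_j:\zeta_i^j=-1\}$. Let $y^j$ be the restriction of $y$ to $F_j$. Then
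$$2^j\langle w,y^j\rangle-2^{j+1}\langle w,y^{j+1}\rangle=2^j\sum_i\zeta_i^jw_iy_i^j.$$
With probability at least $0.9$ the set $F_R$ is empty, and then
$$\langle w,y\rangle=\sum_{j<R}2^j\sum_i\zeta_i^jw_iy_i^j.$$

Store the sketch of Step One for each $y^j$. Estimate $\langle w,y\rangle$ by substituting $\hat y^j$ for $y^j$ in this sum. With probability at least $0.9$, (11) holds for every $j$.

The vector $\zeta^j$ is independent of $(y^j,\hat y^j)$. Conditionally on any such pair satisfying (11), the error in term $j$ has root mean square at most $2^{j+1}\|w\|_\infty\|y^j\|_1/\sqrt t$. Also $\mathbb E[2^j\|y^j\|_1]=\|y\|_1$. By Markov's inequality and a union bound, the total error is at most $20R\|w\|_\infty\|y\|_1/\sqrt t$ with probability at least $0.7$.

The median of $O(\log(1/p))$ independent copies has the stated guarantee. Each hash function or sign vector needs $O(\log(2Nt))$ seed bits. ∎

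### A.3 Proof of Theorem 4.3

The lower bounds use the kernels $T^u$ of Section 8.1 with $u$ uniform. In the upper bounds it suffices to reach accuracy $\tilde O(\epsilon)$, since $\epsilon$ can then be rescaled.

**Part 1.** Take $\gamma=\bar d$. Fill every ball of level at most $J$ with samples drawn at its center, and store the sketches and seeds. Then $\psi\equiv\epsilon$, and the proof of Lemma 6.1 applies with $L=1$. The size is $\tilde O(\epsilon^{-d})$ by Section 7.2.

For the lower bound, take $s=1$ and $8\epsilon<\rho\le16\epsilon$. By (7), $T^uf_{+1}(z_B)=1/2+u_B\rho/8$. So the string determines all of $u$ with probability at least $0.95$, and $2^{M-G}\ge0.95$.

**Part 2, upper bound.** Divide $\mathcal S$ into $m$ cells of side $s\asymp\epsilon^{2/(d_S+2)}$. At each point $z$ of an $\epsilon$-grid, let $p_c$ be the mass of cell $c$ under $T(\cdot\mid z)$. Draw $\lceil mp_c\rceil$ points from the conditional law on that cell, and share the mass $p_c$ equally among them.

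This gives at most $2m$ atoms, each of weight at most $1/m$. By Hoeffding's inequality and a union bound, the error for a fixed $f$ is $\tilde O(s/\sqrt m)=\tilde O(\epsilon)$ at all grid points. Round the atoms and weights to polynomial precision, renormalize, and use the nearest grid point for other $z$. The size is $\tilde O(\epsilon^{-d}m)$.

**Part 2, lower bound.** Let $s$ be a power of two in $[40\epsilon,80\epsilon)$, and let $\rho=2s$. Let $Y$ be the stored string. Some cube $B$ has $I_B:=I(u_B;Y)\le M/G$. Put $q=\lceil50I_B\rceil+1$. It suffices to show that $q\ge c\,\epsilon^{-2d_S/(d_S+2)}$.

Let $i$ be the least integer with $2^{id_S}\ge8\cdot4^{d_S}q$. If $2^{-i}<s$, then $q\ge c\,\epsilon^{-d_S}$ and we are done. So assume $2^{-i}\ge s$.

We first show that $\hat\mu=\hat T(\cdot\mid z_B)$ must concentrate on few cells. The true law $\mu=T^u(\cdot\mid z_B)$ is uniform on the points $x_c^{u_{B,c}}$, so $\int f_{u_B}\,d\mu=1/2+s/4$. Write $\int f_v\,d\hat\mu=1/2+\frac s4\langle b,v\rangle$. The vector $b$ depends only on $Y$, and $|b_c|$ is at most the $\hat\mu$-mass of cell $c$.

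Accuracy gives $\langle b,u_B\rangle\ge0.9$ with probability at least $0.95$. This inner product is always at least $-1$, so $\mathbb E\langle b,u_B\rangle\ge0.8$.

Let $F$ consist of the $q$ cells of largest $\hat\mu$-mass. Then $\sum_{c\notin F}b_c^2\le1/q$. If $u_B$ were independent of $Y$, the sum $\sum_{c\notin F}b_cu_{B,c}$ would be sub-Gaussian with variance proxy $1/q$. The Donsker–Varadhan inequality therefore bounds its true mean by $\sqrt{2I_B/q}\le0.2$. So $\mathbb E\hat\mu(F)\ge0.6$, and $\hat\mu(F)\ge1/4$ with probability more than $0.4$.

We next detect this concentration with a coarser test function. Let $F'\subseteq\Gamma_i$ be the corners of the dyadic cubes of side $2^{-i}$ that contain the cells of $F$. Then $|F'|\le2^{d_S}q$, and the hats indexed by $F'$ sum to one on $F$. Each hat has $\mu$-integral at most $2^{d_S}2^{-id_S}$. Put $\Delta_c=\int\Lambda_{i,c}\,d(\hat\mu-\mu)$ for $c\in\Gamma_i$. When $\hat\mu(F)\ge1/4$,
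$$\sum_{c\in F'}\Delta_c\ge\tfrac14-4^{d_S}q\,2^{-id_S}\ge\tfrac18,\qquad\text{so}\qquad\|\Delta\|_2\ge\tfrac18(2^{d_S}q)^{-1/2}.$$

Take fresh independent signs $\zeta_c$ and let $g=\frac{2^{-i}}{2d_S}\sum_c\zeta_c\Lambda_{i,c}$. This function is 1-Lipschitz by (10). By the Paley–Zygmund inequality, $|\langle\zeta,\Delta\rangle|\ge\|\Delta\|_2/2$ with conditional probability at least $3/16$. So with probability more than $0.4\cdot3/16>0.05$, the error on $g$ is at least a constant times $q^{-1/d_S-1/2}$. Accuracy forces this quantity to be at most $\epsilon$, which is the required bound on $q$.

**Part 3.** For the upper bound, store at each point of an $\epsilon$-grid the histogram of next states at resolution $\epsilon$, to polynomial precision, as in [1].

For the lower bound, take $s$ and $\rho$ as in the lower bound of Part 2. Let $\hat u_B$ maximize $\hat Tf_v(z_B)$ over $v$. Simultaneous accuracy and (7) give $\langle u_B,\hat u_B\rangle\ge0.8m$ for every $B$. By Hoeffding's inequality, a fixed string achieves this for at most a fraction $e^{-0.32Gm}$ of the choices of $u$. Hence $2^Me^{-0.32Gm}\ge0.95$, and $M\ge c\,\epsilon^{-d-d_S}$. ∎
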